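# Narrowing Priors in Bayesian Optimization: When Growing Confidence Outruns the Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-weighted Bayesian optimization (BO) tolerates bad advice because every user prior decays. In the evaluation of DynaBO (Fehring et al., 2025), the simulated user also grows more confident: each Gaussian prior is narrower than the last, and so takes longer to decay. We ask whether growing confidence can outrun the decay. We answer this for noise-free expected improvement with a Matérn-$\nu$ kernel in dimension $d\ge2$, when about $T^\gamma$ Gaussian priors arrive during the first $T$ evaluations. Convergence is guaranteed if and only if
$$\gamma<\nu\,\bigl(1/\sqrt2+1/\sqrt d\bigr)^2 .$$
Below this threshold, we determine the worst-case simple regret up to logarithms. For $\nu\le d$, the number of evaluations needed for accuracy $\epsilon$ rises from $\epsilon^{-d/\nu}$ to $\epsilon^{-Xd/\nu}$, where $X$ is the first peak of an explicit heavy-ball recurrence. For Matérn-$5/2$, four hyperparameters and periodic priors, $X=51/25$. The worst case is then attained by a user who only ever endorses the incumbent, and DynaBO's safeguard accepts all of this user's priors.

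## 1 Introduction

Practitioners of hyperparameter optimization (HPO) often have beliefs about where good configurations lie. $\pi$BO (Hvarfner et al., 2022) multiplies the acquisition function by such a belief, raised to a power that tends to zero. DynaBO (Fehring et al., 2025) accepts new beliefs throughout the run, lets each decay with its own age, and sums them. Its convergence theorem assumes finitely many priors, so that the total weight eventually becomes flat.

The experiments of Fehring et al. contain an ingredient that this theorem does not address. Their $m$-th prior is a Gaussian whose width is $1/(5m)$ of the search range, modelling a user who gains confidence. Under the decay rule, a Gaussian of width $s$ needs about $\beta/s^2$ iterations to flatten, where $\beta$ is the decay parameter. By choosing the widths, the user therefore also chooses how long the algorithm takes to forget. This raises our question: *can a user whose confidence keeps growing outrun the decay, and at what cost?*

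Two effects work against such a user. A narrow prior favors a small region, whose uncertainty is soon exhausted. Moreover, a flattened prior stays in the sum and dilutes all later ones. We determine the exact balance of these effects.

**Contributions.** (i) We give a necessary and sufficient condition for convergence under Gaussian priors with arbitrary centers and widths, including the critical case. (ii) Whenever convergence holds, we find the exact worst-case regret exponent, which is always smaller than that of vanilla BO. (iii) We find the exponents for steadily narrowing priors and for priors of arbitrary shape. In particular, the narrowing rule of Fehring et al. costs at most logarithmic factors when $\nu\ge1$. (iv) We show that, for $\nu\le d$, the rejection safeguard changes neither the threshold nor the exponent.

## 2 Hyperparameter Optimization

We maximize a function $f$ on $\Lambda=[0,1]^d$, $d\ge2$, from exact evaluations at $\lambda_1,\lambda_2,\dots$, where $\lambda_1$ is fixed arbitrarily. Let $\lambda^*$ be a maximizer and $y_t=\max_{i\le t}f(\lambda_i)$. The simple regret is $r_t=f(\lambda^*)-y_t$. The incumbent is the earliest query attaining $y_t$.

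**Bayesian Optimization.** The surrogate is a zero-mean Gaussian process with a fixed Matérn kernel $k$ of smoothness $\nu>0$, normalized by $k(\lambda,\lambda)=1$. The objective lies in the ball of radius $B>0$ of the reproducing kernel Hilbert space $\mathcal H$ of $k$. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation *before* evaluation $t$. Expected improvement (EI) is
$$\mathrm{EI}_t(\lambda)=\mathbb E\bigl[(\mu_t(\lambda)+\sigma_t(\lambda)Z-y_{t-1})_+\bigr],\qquad Z\sim\mathcal N(0,1).$$
Without user priors, the minimax regret is of order $T^{-\nu/d}$ (Bull, 2011), and EI attains it (Vazquez and Petit, 2026).

## 3 Related Work

The closest work concerns (1) guarantees under user priors, (2) approximate acquisition maximization, and (3) failures of EI.

**Guarantees under User Priors.** Hvarfner et al. (2022) analyze EI with one decaying prior. Fehring et al. (2025) analyze upper confidence bounds (UCB) with finitely many priors, and use EI in their main experiments. Giroux et al. (2026) show that a fixed, bounded multiplier preserves Bull's rate for EI. In all three analyses, the ratio of the largest to the smallest weight stays bounded over the run.

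**Approximate Acquisition Maximization.** Vazquez and Petit (2026) prove the rate $T^{-\nu/d}$ whenever each query attains a fixed fraction of the maximal EI, which covers all weights of bounded ratio. Our Lemma A.1 localizes their argument with Gram determinants and Kolmogorov widths, which builds on greedy approximation (Wenzel et al., 2023). Related local estimates appear in the UCB analyses of Liu (2026) and Wang (2026). Time-varying accuracies are treated by Kim et al. (2025) for UCB and Thompson sampling, and by Santin et al. (2023) for greedy interpolation.

**Failures of EI.** EI can fail to converge with estimated kernel parameters (Bull, 2011) or with analytic kernels (Yarotsky, 2013). With a fixed Matérn kernel it converges for every $f\in\mathcal H$ (Vazquez and Bect, 2010), so the failures below are caused by the priors. Our lower bounds use the classical device, also used by Bull, of hiding a bump from the run on the zero function.

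In our setting the weight ratio can grow like $T^\gamma$. A bound that uses only this fact is vacuous for a periodic user when $\nu\le d$ (Theorem 5.5). Our analysis instead tracks where each prior acts and for how long. We know of no earlier convergence threshold or matching regret exponent for narrowing priors.

## 4 Narrowing Priors in Bayesian Optimization

### 4.1 Prior-Weighted Acquisition Function

Continuous priors $\pi_m:\Lambda\to(0,1]$ arrive at integer times $1\le t_1<t_2<\cdots$. We fix this schedule and assume that, for some $\gamma\in(0,1]$,
$$M(t):=1+\#\{m:t_m<t\}\asymp t^\gamma\qquad\text{for real }t\ge1 .$$
A periodic user has $\gamma=1$. DynaBO weights the acquisition function by
$$W_t(\lambda)=1+\sum_{m:\,t_m<t}\pi_m(\lambda)^{\beta/(t-t_m)} .\tag{1}$$
For $t\ge2$, the query is chosen by any deterministic rule, based on the past data and priors, that satisfies
$$W_t(\lambda_t)\,\mathrm{EI}_t(\lambda_t)\ \ge\ \eta\max_\Lambda W_t\,\mathrm{EI}_t\tag{2}$$
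for a fixed $\eta\in(0,1]$. The leading $1$ in (1) is a flat initial prior, which defines the rule before the first intervention. Replacing it by any fixed first prior only changes $\eta$.

A *Gaussian prior* is $\pi_m(\lambda)=\exp(-|\lambda-z_m|^2/(2s_m^2))$, with center $z_m\in\Lambda$ and width $s_m>0$. Its term in (1) is
$$w_{m,t}(\lambda)=\exp\Bigl(-\frac{A_m|\lambda-z_m|^2}{t-t_m}\Bigr),\qquad A_m:=\frac{\beta}{2s_m^2}.$$
We call $A_m$ its *lifetime*. Let $\mathcal R_T$ be the supremum of $r_T$ over $\|f\|_{\mathcal H}\le B$ and over all sequences of Gaussian priors. Since runs are deterministic, this includes users who react to the data.

### 4.2 Rejecting and Clipping Priors

The safeguard of Fehring et al. (2025, Section 4.2 and Appendix C.2) compares a prior with a Gaussian of the same width at the incumbent $\hat\lambda$. Given a score $\xi$, it accepts the prior when
$$\mathbb E_{\mathcal N(z_m,s_m^2I)}[\xi]-\mathbb E_{\mathcal N(\hat\lambda,s_m^2I)}[\xi]\ge\tau .\tag{3}$$
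Their default is $\tau=-0.15$. Their implementation also clips priors from below at $10^{-12}$. We first analyze (1) and (2) alone, and add both mechanisms in Section 5.3.

## 5 Theoretical Analysis

Throughout, let
$$a=\frac\nu d,\qquad b=\frac{\min\{\nu,d\}}2,\qquad \gamma^*=\nu\Bigl(\frac1{\sqrt2}+\frac1{\sqrt d}\Bigr)^2 .$$
Positive constants $c,C$ may depend on $d,k,B,\eta$ and the schedule, but not on $f$ or $T$. Except in Theorem 5.4, they do not depend on $\beta$ or the priors. Appendix A contains the proofs.

### 5.1 A Sharp Threshold for Convergence

**Theorem 5.1 (Convergence Threshold).** *If $\gamma<\gamma^*$, then $\mathcal R_T\to0$. If $\gamma\ge\gamma^*$, there are one objective with $\|f\|_{\mathcal H}\le B$ and one sequence of Gaussian priors, all centered at the incumbent, such that $\inf_T r_T>0$.*

In the second case, every individual prior still decays to the constant $1$, uniformly on $\Lambda$. The decay of each prior is therefore not enough for convergence.

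### 5.2 The Exact Price of Growing Confidence

Define
$$x_{-1}=0,\qquad x_0=1,\qquad x_{j+1}=x_j+\frac\gamma b\,(x_j-x_{j-1})-\frac ab\,(x_j-1).\tag{4}$$
This is the heavy-ball iteration (Polyak, 1964) for minimizing $(x-1)^2/2$. Let $J$ be the first index with $x_{J+1}\le x_J$, and let $X=x_J$ be the height of this first peak.

**Theorem 5.2 (Exact Regret Exponent).** *Let $\gamma<\gamma^*$. Then $J$ is finite and $X>1$. With $p=\max\{a/X,\ a-\gamma\}$, all sufficiently large $T$ satisfy*
$$c\,T^{-p}(\log T)^{-b}\ \le\ \mathcal R_T\ \le\ C\,T^{-p}(\log T)^{2+b}.$$
*If $\nu\le d$, then $p=\nu/(dX)$.*

**Where the recurrence comes from.** The following description is informal and takes $\nu\le d$. Vanilla BO finds a peak of height $E^{-a}$ after about $E$ evaluations. To delay this, the user works in stages.

At time $S_j$, about $S_j^\gamma$ priors with lifetime $S_{j+1}$ are active, while $S_{j-1}^\gamma$ older ones have flattened. The active priors amplify EI by $(S_j/S_{j-1})^\gamma$ on a ball of radius $(S_j/S_{j+1})^{1/2}$. The uncertainty left in that ball is about $(S_j/S_{j+1})^bS_j^{-a}$. The peak stays hidden if the product of these two quantities is at least $E^{-a}$.

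Equality with $S_j=E^{x_j}$ gives (4), and the stages can continue as long as $x_j$ increases. The upper bound shows that no other objective, centers or widths cause a polynomially longer delay.

### 5.3 Effect of the Safeguard

**Corollary 5.3 (Rejection and Clipping).**

1. *For $\nu\le d$, Theorems 5.1 and 5.2 remain true under the safeguard (3), for every score $\xi$ with finite expectations and every $\tau\le0$.*
2. *If each $\pi_m$ is replaced by $\max\{\pi_m,\epsilon_0\}$ in (1), Theorem 5.2 remains true for all large $T$ with $T\log T\le\beta\log(1/\epsilon_0)$.*

Fehring et al. use $\epsilon_0=10^{-12}$ and $\beta=T_{\max}/10$ for a budget $T_{\max}$. Part 2 then covers horizons up to $T_{\max}/\log T_{\max}$.

### 5.4 Steadily Narrowing Priors

**Theorem 5.4 (Steady Narrowing).** *Fix $\beta$ and widths $s_m\asymp t_m^{-\kappa/2}$ with $\kappa\ge1$. Put $\omega=(\kappa-1)(\gamma/\kappa-b)_+$. If $\omega<a$, the worst-case regret over objectives and centers is $T^{-(a-\omega)}$ up to logarithmic factors. If $\omega>a$, some objective and some centers give $\inf_Tr_T>0$.*

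For $\nu\ge2$, we have $\omega=0$ for every $\kappa$. For these kernels, narrowing along a power law costs at most logarithms, however fast it is. The polynomial loss in Theorem 5.2 comes from confidence that grows in jumps.

### 5.5 Priors of Arbitrary Shape

**Theorem 5.5 (Arbitrary Shapes).** *Over all continuous priors $\pi_m:\Lambda\to(0,1]$, the worst-case regret is of order $\min\{1,T^{\gamma-a}\}$. The regret tends to zero for every objective and every fixed sequence of priors if and only if $\gamma\le a$.*

Restricting the user to Gaussians thus raises the critical value of $\gamma$ by the factor $\gamma^*/a=(1+\sqrt{d/2})^2$.

## 6 Evaluation of the Exponents

We evaluate the formulas for a periodic user, $\gamma=1$. No experiments are involved.

**Threshold.** Convergence can fail for Matérn-$1/2$ in every dimension $d\ge2$, and for Matérn-$3/2$ exactly when $d\ge84$. It never fails for Matérn-$5/2$.

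**Rates.** For $\nu=5/2$ and $d=4$, recurrence (4) gives $1,\ 1.8,\ 2.04,\ 1.712$, so $X=2.04$. The worst-case number of evaluations is roughly squared. The table uses the dimensions of the benchmarks of Fehring et al.

| $\nu$ | $d$ | Vanilla exponent $a$ | Peak $X$ | Exponent $p$ |
|---|---|---|---|---|
| 3/2 | 4 | 0.375 | 3.70 | 0.101 |
| 3/2 | 7 | 0.214 | 5.17 | 0.041 |
| 3/2 | 14 | 0.107 | 9.08 | 0.012 |
| 5/2 | 4 | 0.625 | 2.04 | 0.306 |
| 5/2 | 7 | 0.357 | 2.21 | 0.161 |
| 5/2 | 14 | 0.179 | 2.56 | 0.070 |

**The rule $s_m=1/(5m)$.** Continued indefinitely, the rule of Fehring et al. has $\kappa=2$ and $\omega=(1-\nu)_+/2$. It retains the minimax rate up to logarithms for $\nu\ge1$, however misleading the centers are. For $\nu=1/2$ and $d\ge3$, it can prevent convergence.

## 7 Conclusion

In DynaBO, the width of a prior sets both the region it favors and the time it takes to fade. For Gaussian priors, this coupling yields a sharp convergence threshold and an explicit regret exponent. Growing confidence always has a polynomial price in the worst case, but steady narrowing is nearly free for smooth kernels. A safeguard that compares a prior with an equally narrow one at the incumbent cannot detect harm that is caused by the width.

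## 8 Limitations and Future Work

Our results are asymptotic worst-case statements for exact observations, a fixed kernel and EI. They do not contradict the theorems of Fehring et al., which concern UCB and finitely many priors, and they do not predict typical behavior at small budgets. The Gaussians are isotropic in normalized coordinates and have peak value $1$. The safeguard is analyzed with exact expectations.

Clipping ends the slowdown once the horizon is of order $\beta\log(1/\epsilon_0)$. Indeed, clipped priors give $W_{2S}\ge\epsilon_0^{\beta/S}M(S)$, so inequality (8) below yields $r_{4S}\le C\epsilon_0^{-\beta/S}S^{-a}$. Noisy observations, anisotropic widths and the exact logarithmic factors remain open.

## Organization of the Appendix

Sections A.1–A.4 develop the tools for the upper bounds, and Section A.5 those for the lower bounds. Sections A.6–A.10 prove the results of Section 5. We begin with Theorem 5.2, since it contains the first half of Theorem 5.1.

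## A Theoretical Guarantees

The standing assumptions are those of Sections 2 and 4.

**A1 – Objective:** $\|f\|_{\mathcal H}\le B$, and observations are exact. In particular, $r_t\le2B$.

**A2 – Schedule:** At most one prior arrives per iteration, and $M(t)\asymp t^\gamma$. Hence $1\le W_t\le M(t)\le t$ for integer $t$.

**A3 – Selection:** Queries satisfy (2).

We write $v_t=\sigma_t(\lambda_t)$, $I_t(\lambda)=(f(\lambda)-y_{t-1})_+$ and $\delta_t=I_t(\lambda_t)=r_{t-1}-r_t$. Cubes are closed and axis-parallel. We use three published facts.

- **(F1)** $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\Lambda)$, with an equivalent norm (Bull, 2011, Lemmas 1–3).
- **(F2)** For each cube $Q\subset\Lambda$ of side $h$, there is a bounded linear map $\Pi$ from $\mathcal H$ to the polynomials of degree less than $\nu+d/2$ such that $\sup_Q|g-\Pi g|\le Ch^\nu\|g\|_{\mathcal H}$. This is the Bramble–Hilbert lemma, including fractional orders (Dupont and Scott, 1980), combined with (F1), Sobolev embedding and scaling.
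- **(F3)** $c\,I_t(\lambda)\le\mathrm{EI}_t(\lambda)\le I_t(\lambda)+C\sigma_t(\lambda)$, with constants depending only on $B$ (Bull, 2011, Lemma 8; Vazquez and Petit, 2026, Section 3.1).

By (2) and (F3), there is $C_0\ge1$ such that
$$W_t(\lambda)I_t(\lambda)\le C_0\,W_t(\lambda_t)\,(\delta_t+v_t)\qquad\text{for all }\lambda\in\Lambda,\ t\ge2.\tag{5}$$

### A.1 Lemmas – Uncertainty in a Small Cube

**Lemma A.1.** *Let $Q\subset\Lambda$ be a cube of side $\rho$. If $n\ge\log(e/\rho)$ steps satisfy $\lambda_t\in Q$ and $v_t\ge u>0$, then $u\le C\rho^\nu n^{-a}$.*

*Proof.* Let $D$ be the dimension of the polynomial space in (F2). Split $Q$ into $l^d$ equal cubes and apply (F2) to each. The Riesz representers of the polynomial coefficients span a subspace of $\mathcal H$ of dimension at most $Dl^d$. Every $k(\cdot,\lambda)$ with $\lambda\in Q$ lies within $C(\rho/l)^\nu$ of this subspace. So for each $m\ge D$, some subspace of dimension at most $m$ approximates all these functions to within $C\rho^\nu m^{-a}$.

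Let $g_1\ge\dots\ge g_n$ be the eigenvalues of the kernel matrix of the $n$ points. Projecting onto that subspace and its complement writes the matrix as a sum of two positive semidefinite matrices. One has rank at most $m$, and the other has trace at most $Cn\rho^{2\nu}m^{-2a}$. Weyl's inequality gives $g_{2m}\le Cn\rho^{2\nu}m^{-1-2a}$ when $2m\le n$. Thus $g_i\le Cn\rho^{2\nu}i^{-1-2a}$ for $i\ge2D$. For $i<2D$, we have $g_i\le n\le Cn\,i^{-1-2a}$.

The determinant is the product of the successive conditional variances of the $n$ points, taken in chronological order. Each is at least $u^2$, because omitting observations can only increase a variance. Therefore
$$u^{2n}\le(Cn)^n\rho^{2\nu(n-2D)}(n!)^{-1-2a}.$$
The claim follows from $n!\ge(n/e)^n$ and $\rho^{-1/n}\le e$. ∎

**Lemma A.2.** *Let $Q\subset\Lambda$ be a cube of side $\rho$, and let $n\ge1$. For any set of at most $n$ points, there is $g\ge0$ with $\|g\|_{\mathcal H}\le1$ and $\max g\ge c\rho^\nu n^{-a}$ that vanishes at these points and outside $Q$. Consequently,*
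$$\max_Q\sigma_t\ge c\rho^\nu t^{-a}.\tag{6}$$

*Proof.* Split $Q$ into $(\lfloor n^{1/d}\rfloor+1)^d>n$ equal cubes of side $h$. One of them, with corner $z$, has none of the points in its interior. Fix a nonzero smooth $\varphi\ge0$ supported in $(0,1)^d$. By (F1) and scaling, $g=ch^\nu\varphi((\cdot-z)/h)$ has the stated properties.

For (6), take the points to be the past queries. The interpolant of $g$ is then zero, so the interpolation error bound gives $g\le\sigma_t$. ∎

### A.2 Lemma – Most Steps Explore

Large weights could, in principle, make the algorithm spend its time on tiny but certain improvements. The next lemma excludes this for priors of any shape.

**Lemma A.3.** *Let $S$ be a sufficiently large integer, and suppose $r_{4S}\ge S^{-a}$. Then there is a set $G$ of at least $S$ steps in $(2S,4S]$ such that every $t\in G$ satisfies*
$$v_t\le CS^{-a}\qquad\text{and}\qquad W_t(\lambda^*)\,r_{4S}\le2C_0\,W_t(\lambda_t)\,v_t .$$

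*Proof.* We first show that the weights change slowly. For $\ell\ge0$, the derivative of $u\mapsto e^{-\ell/u}$ lies in $[0,1/u]$. The priors have distinct integer ages, and at most one new prior enters per step. Hence
$$0\le W_{t+1}(\lambda)-W_t(\lambda)\le2+\log t .\tag{7}$$

Write $V_t=W_t(\lambda_t)\in[1,4S]$. Call $t\in(2S,4S]$ *exploiting* if $\delta_t>v_t$. At such a step, (5) gives $W_t(\lambda)I_t(\lambda)\le2C_0V_t\delta_t$ for all $\lambda$. In particular $r_{t-1}\le2C_0V_t\delta_t$, so $cS^{-1-a}\le\delta_t\le2B$. We claim that only $o(S)$ steps are exploiting.

An exploiting step with $V_t\le\sqrt S$ multiplies the regret by at most $1-1/(2C_0\sqrt S)$. The regret stays in $[S^{-a},2B]$, so there are $O(\sqrt S\log S)$ such steps.

For the other exploiting steps, split $(2S,4S]$ into $O(S^{2/3})$ blocks of length at most $S^{1/3}$. Classify the steps by their block, by $\lfloor\log_2V_t\rfloor$ and by $\lfloor\log_2\delta_t\rfloor$. There are $O(S^{2/3}\log^2S)$ classes. Consider a class with $n$ steps, the first being $s$ and the last $t$. By (7) and $V_t>\sqrt S$,
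$$W_s(\lambda_t)\ge V_t-S^{1/3}(2+\log4S)\ge V_t/2\ge V_s/4 .$$
Since $\delta_t>0$, we also have
$$I_s(\lambda_t)=y_t-y_{s-1}=\sum_{i=s}^t\delta_i\ge n\delta_s/2 .$$
Step $s$ is exploiting, so $W_s(\lambda_t)I_s(\lambda_t)\le2C_0V_s\delta_s$. This forces $n\le16C_0$ and proves the claim.

By Lemma A.1 with $\rho=1$, fewer than $S/2$ steps have $v_t>CS^{-a}$ if $C$ is large. Remove these steps and the exploiting ones. At least $S$ steps remain, and for them (5) at $\lambda^*$ gives the second inequality. ∎

Since $W_t$ is nondecreasing in $t$, the lemma gives, for priors of any shape and all large $S$,
$$r_{4S}\le C\,S^{-a}\,\frac{M(4S)}{\min_\Lambda W_{2S}} .\tag{8}$$
This also holds when $r_{4S}<S^{-a}$, because the fraction is at least $1$.

### A.3 Lemma – Regret in Terms of Lifetimes

For Gaussian priors, define the expiry time $q_m=\max\{t_m,A_m\}$, and put
$$N(S)=1+\#\{m:q_m\le S\},\qquad \Sigma(S)=\sum_{m:\ t_m<4S,\ q_m>S}(S/q_m)^b .$$

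**Lemma A.4.** *For all sufficiently large integers $S$,*
$$r_{4S}\le C\,S^{-a}(\log S)^{1+b}\Bigl(1+\frac{\Sigma(S)}{N(S)}\Bigr).$$

*Proof.* We may assume $r_{4S}\ge S^{-a}$. Take $G$ from Lemma A.3. If $q_m\le S$ and $t>2S$, then $t-t_m\ge A_m$, so $w_{m,t}\ge e^{-d}$ on $\Lambda$. Thus $W_t(\lambda^*)\ge e^{-d}N(S)$ for $t\in G$. Summing over $G$ gives
$$c\,S\,N(S)\,r_{4S}\le\sum_{t\in G}v_t+\sum_{m:\,t_m<4S}U_m,\qquad U_m:=\sum_{t\in G,\ t>t_m}w_{m,t}(\lambda_t)\,v_t .\tag{9}$$
The first sum, and each $U_m$, is at most $CS^{1-a}$. We claim that
$$U_m\le CS^{1-a}(\log S)^{1+b}\Bigl(\frac1S+\min\{1,(S/q_m)^b\}\Bigr).\tag{10}$$

This is clear if $q_m\le4S$. Otherwise $q_m=A_m$. Put $R=(4S\log S/q_m)^{1/2}$ and choose a cube $Q\subset\Lambda$ of side
$$\rho=\min\bigl\{1,\max\{2R,\ S^{-1/(2b)}\}\bigr\}$$
that contains all points of $\Lambda$ within distance $R$ of $z_m$. Outside $Q$ we have $w_{m,t}\le1/S$, so the queries there contribute at most $CS^{-a}$ to $U_m$.

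Sort the values $v_t$ with $t\in G$ and $\lambda_t\in Q$ in decreasing order. Those of rank $n<\log(e/\rho)$ sum to at most $CS^{-a}\log S$. By Lemma A.1, a value of any other rank $n\le2S$ is at most
$$C\min\{S^{-a},\rho^\nu n^{-a}\}\le C\rho^{2b}S^{1-a}/n .$$
For $a\le1$, this inequality follows from $2b=\nu$ and $n^{1-a}\le(2S)^{1-a}$. For $a>1$, bound the minimum by $(S^{-a})^{1-1/a}(\rho^\nu n^{-a})^{1/a}$ and use $2b=d$.

Summing over $n$ and using $\rho^{2b}\le C(S\log S/q_m)^b+1/S$ proves (10). Fewer than $4S$ priors occur in (9), so its right side is at most $CS^{1-a}(\log S)^{1+b}(N(S)+\Sigma(S))$. ∎

### A.4 Lemmas – The First Peak

The sequence $x_j-1$ solves the linear recurrence with characteristic polynomial
$$\chi(\zeta)=b\zeta^2-(b+\gamma-a)\zeta+\gamma .$$

**Lemma A.5.** *The polynomial $\chi$ has a real root $\zeta>1$ if and only if $\gamma\ge\gamma^*$. If $\gamma<\gamma^*$, then $1\le J<\infty$ and $X>1$.*

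*Proof.* For $\zeta>1$, the equation $\chi(\zeta)=0$ reads
$$\gamma=a+b+b(\zeta-1)+\frac a{\zeta-1}.$$
The right side takes exactly the values in $[(\sqrt a+\sqrt b)^2,\infty)$. If $\nu\le d$, then $(\sqrt a+\sqrt b)^2=\gamma^*$. If $\nu>d$, both numbers exceed $1\ge\gamma$. This proves the first claim.

Since $x_1=1+\gamma/b$, we have $J\ge1$ and $X>1$ whenever $J$ exists. Suppose that $(x_j)$ increases strictly forever. The ratios $\zeta_j=(x_{j+1}-1)/(x_j-1)$, $j\ge1$, then exceed $1$ and satisfy
$$b\zeta_j=b+\gamma-a-\gamma/\zeta_{j-1},\qquad\zeta_0:=\infty .$$
The right side increases with $\zeta_{j-1}$, so by induction the ratios decrease. Their limit is a root $\zeta\ge1$ of $\chi$. As $\chi(1)=a\ne0$, we get $\zeta>1$ and hence $\gamma\ge\gamma^*$. ∎

A user might hold back in one stage in order to dilute later stages less. The next lemma shows that this gains nothing.

**Lemma A.6.** *Let $J<\infty$. Suppose $u_0=0$ and $u_1,\dots,u_K\ge0$ satisfy*
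$$b\,u_{j+1}-\gamma u_j+a\sum_{l=0}^ju_l\le\gamma\qquad(0\le j<K).\tag{11}$$
*Then $1+u_K\le X$.*

*Proof.* We may assume $K\ge1$. Put $h_i=x_i-x_{i-1}>0$ for $1\le i\le J$, and $h_i=0$ for $i>J$. Multiply inequality $j=K-i$ by $h_i$ and sum over $1\le i\le K$. The right side is at most $\gamma(X-1)$.

On the left, $u_K$ has coefficient $bh_1=\gamma$. For $1\le i<K$, the coefficient of $u_{K-i}$ is
$$b\,h_{i+1}-\gamma h_i+a\sum_{l=1}^ih_l .$$
By (4), this equals $0$ for $i<J$, equals $b(x_J-x_{J+1})\ge0$ for $i=J$, and equals $a(X-1)>0$ for $i>J$. Hence $\gamma u_K\le\gamma(X-1)$. ∎

### A.5 Lemmas – Hiding a Maximizer

Let $Q_0\subset\Lambda$ be a cube of side $1/8$ containing $\lambda_1$. Let $F=[7/8,1]^d$ if the first coordinate of $\lambda_1$ is at most $1/2$, and $F=[0,1/8]^d$ otherwise. Then $\operatorname{dist}(Q_0,F)\ge1/4$. Given the priors, run the algorithm on the zero function and define
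$$P_t=\frac{\max_\Lambda W_t\sigma_t}{\max_FW_t}.$$

**Lemma A.7.** *Let $T\le\infty$ and $\theta\in(0,1]$. If $P_t\ge\theta$ at all steps $2\le t\le T$, then some $f$ with $\|f\|_{\mathcal H}\le B$ has $f(\lambda_t)=0$ and $r_t\ge c\theta$ at all steps $t\le T$.*

*Proof.* On the zero function, $\mathrm{EI}_t=\sigma_t/\sqrt{2\pi}$. By (2), every query in $F$ up to time $T$ has $v_t\ge\eta\theta$. By Lemma A.1 with $\rho=1$, there are at most $C\theta^{-1/a}$ such queries. Lemma A.2 gives a function $g$ supported in $F$ that vanishes at them and has $\max g\ge c\theta$. By induction, the runs on $f=Bg$ and on zero coincide up to time $T$. ∎

We now fix the centers. If $\nu\le d$, let $z_m=\lambda_1$ for all $m$. If $\nu>d$, let the base-$2^d$ digits of $m$, least significant first, select a nested sequence of dyadic subcubes of $Q_0$, and let $z_m$ be their common point. Then any $2^{id}$ consecutive centers can be matched one-to-one to the level-$i$ subcubes containing them.

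Put $\Gamma(t)=16\,t\log t$. A prior with $A_m\ge\Gamma(t)$ has weight at most $1/t$ on $F$ at time $t$. Therefore
$$\max_FW_t\le2+\#\{m:t_m<t,\ A_m<\Gamma(t)\}.\tag{12}$$

**Lemma A.8.** *Let $1\le S\le t/2$ and $A\ge t$. If every prior with $t_m<S$ has $A_m\le A$, then*
$$\max_\Lambda W_t\sigma_t\ge c\,S^\gamma(t/A)^b\,t^{-a}.$$

*Proof.* Put $\rho=\sqrt{t/A}\le1$. Each of these priors has age at least $t/2$. Its weight is thus at least $e^{-2d}$ on any cube of side at most $\rho$ that contains its center.

If $\nu\le d$, then $W_t\ge e^{-2d}M(S)$ on a cube of side $\rho$ containing $\lambda_1$. Apply (6) to this cube.

If $\nu>d$, take the smallest $i\ge0$ with $2^{-i}\le\rho$. Every level-$i$ subcube of $Q_0$ contains at least $\lfloor(M(S)-1)2^{-id}\rfloor$ of the centers. Including the flat prior, we get $W_t\ge e^{-2d}M(S)2^{-id}\ge cM(S)\rho^d$ on $Q_0$. Apply (6) to $Q_0$. ∎

**Lemma A.9 (Staged user).** *Let $a\le b$. Let $1=S_{-1}<S_0<S_1<\cdots$ be real numbers that either end at $S_K$ with $K\ge1$, or tend to infinity, in which case $K=\infty$. There are lifetimes such that $P_t\ge cS_0^{-a}$ for $2\le t\le2S_0$, and*
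$$P_t\ge c\,\frac{S_j^{\gamma+b-a}}{S_{j-1}^{\gamma}\,S_{j+1}^{b}\,(\log2S_{j+1})^b}\qquad\text{for }2S_j\le t\le2S_{j+1},\quad 0\le j<K.\tag{13}$$

*Proof.* Set $A_m=\Gamma(2S_{j+1})$ when $S_{j-1}\le t_m<S_j$ and $0\le j<K$. If $K$ is finite, give all later priors the lifetime $\Gamma(2S_K)$.

For $t\le2S_0$, (12) gives $\max_FW_t\le2$, and (6) gives the first bound. For $2S_j\le t\le2S_{j+1}$, only priors with $t_m<S_{j-1}$ are counted in (12), so $\max_FW_t\le CS_{j-1}^\gamma$. Apply Lemma A.8 with $S=S_j$ and $A=\Gamma(2S_{j+1})$, and use $t^{b-a}\ge S_j^{b-a}$. ∎

### A.6 Theorem – Exact Regret Exponent

*Proof of Theorem 5.2.* Lemma A.5 gives $J<\infty$ and $X>1$. We record one special case. By (4), $x_2-x_1=\gamma(\gamma-a)/b^2$, so
$$a\ge\gamma\quad\Longrightarrow\quad J=1,\quad X=1+\gamma/b.\tag{14}$$
If $\nu\le d$, then $a\le b$, because $d\ge2$. In that case either $a<\gamma$, or (14) gives $a/X\ge a^2/(a+\gamma)\ge a-\gamma$. Hence $p=a/X$ for $\nu\le d$.

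**Upper bound.** Inequality (8) and the monotonicity of $r_t$ give $r_T\le CT^{\gamma-a}$. It remains to obtain the exponent $a/X$.

Assume $r_T>0$ and put $L=\log T$. For a large constant $C_1$, let $E$ be the smallest power of two with
$$r_T\ge C_1L^{2+b}E^{-a}.$$
Since $r_T\le2B$, the number $E$ is large when $T$ is large. For every power of two $S\in[E,T/4]$, Lemma A.4 and $r_{4S}\ge r_T$ give
$$c\,C_1L\,(S/E)^aN(S)\le N(S)+\Sigma(S).$$

The terms of $\Sigma(S)$ that are at most $1/S$ sum to at most $4$. The others fall into $O(L)$ groups according to $q_m\in(2^{i-1}S,2^iS]$, $i\ge1$. Group $i$ has at most $\min\{N(2^iS),M(4S)\}$ members. Thus
$$\Sigma(S)\le4+CL\max_{i\ge1}\,2^{-ib}\min\{N(2^iS),S^\gamma\}.$$
If $C_1$ is large enough, there is therefore a power of two $S'>S$ with
$$\min\{N(S'),S^\gamma\}\ \ge\ N(S)\,(S/E)^a\,(S'/S)^b .\tag{15}$$

Start from $S_0=E$, and put $S_{j+1}=S_j'$ as long as $S_j\le T/4$. This ends at some $S_K>T/4$. Let $N_0=1$ and $N_{j+1}=\min\{N(S_{j+1}),S_j^\gamma\}$. Since $N_j\le N(S_j)$, (15) gives
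$$N_{j+1}\ge N_j\,(S_j/E)^a\,(S_{j+1}/S_j)^b .$$
Write $S_j=E^{1+u_j}$. Multiplying these inequalities yields
$$b\,u_{j+1}+a\sum_{l\le j}u_l\ \le\ \log_EN_{j+1}\ \le\ \gamma(1+u_j),$$
which is (11). Lemma A.6 now gives $T/4<S_K\le E^X$. By the minimality of $E$,
$$r_T<C_1L^{2+b}(E/2)^{-a}\le CL^{2+b}\,T^{-a/X}.$$

**Lower bound for $a\le b$.** Put $E=T^{1/X}$ and $S_j=E^{x_j}$ for $-1\le j\le J$, so that $S_J=T$. Recurrence (4) says that
$$(\gamma+b-a)x_j-\gamma x_{j-1}-b\,x_{j+1}=-a .$$
Lemma A.9 therefore gives $P_t\ge cE^{-a}(\log T)^{-b}$ for $2\le t\le T$. Lemma A.7 yields $\mathcal R_T\ge cT^{-a/X}(\log T)^{-b}$, and $a/X\le p$.

**Lower bound for $a>b$.** Here $\nu>d$, so $a>1\ge\gamma$ and (14) applies. Put $E=T^{1/X}$ and $A_m=\Gamma(T)$ for all $m$. By (12), $\max_FW_t\le2$ for $t\le T$. For $t\le E$, (6) gives $P_t\ge cE^{-a}$. For $E\le t\le T$, Lemma A.8 with $S=t/2$ gives
$$P_t\ge c\,t^{\gamma+b-a}\,T^{-b}(\log T)^{-b}.$$
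The factor $t^{\gamma+b-a}T^{-b}$ is monotone in $t$. It equals $T^{-a/X}$ at $t=E$ and $T^{\gamma-a}$ at $t=T$. Hence $P_t\ge cT^{-p}(\log T)^{-b}$ throughout, and Lemma A.7 applies. ∎

### A.7 Theorem – Convergence Threshold

*Proof of Theorem 5.1.* The case $\gamma<\gamma^*$ follows from Theorem 5.2. Let $\gamma\ge\gamma^*$. Then $\nu<d$, so $a\le b$ and all centers equal $\lambda_1$. By Lemma A.5, $\chi$ has a root $\zeta>1$. Put $h=(b/a)\log\zeta$, choose $\ell\ge1$ with $\ell(\zeta-1)\ge h+1$, and define
$$\log S_j=\ell\zeta^j-hj\qquad(j\ge0).$$
Then $S_{j+1}\ge eS_j$. For $j\ge1$, the equation $\chi(\zeta)=0$ gives
$$(\gamma+b-a)\log S_j-\gamma\log S_{j-1}-b\log S_{j+1}=h\,(aj+b-\gamma).$$
Moreover,
$$b\log\log(2S_{j+1})\le b\log(2\ell\zeta^{j+1})=haj+b\log(2\ell\zeta).$$
The terms $haj$ cancel, so the right side of (13) is bounded away from zero uniformly in $j\ge1$. The bounds of Lemma A.9 for the earlier steps are positive as well.

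Lemma A.7 with $T=\infty$ now gives an objective with $\inf_tr_t>0$. All its observations are zero, so the incumbent is always $\lambda_1$. ∎

### A.8 Corollary – Rejection and Clipping

*Proof of Corollary 5.3.* (1) The upper bound in Section A.6 holds for each run, and it uses only the upper estimate $M(t)\le Ct^\gamma$ on the number of priors. Rejecting priors preserves this estimate. In the lower bounds for $\nu\le d$, every prior is centered at the incumbent $\lambda_1$. The two distributions in (3) then coincide, so the left side is $0\ge\tau$ and every prior is accepted.

(2) At a step $t\le T$, clipping increases each term of (1) by at most $\epsilon_0^{\beta/t}\le1/t$. The clipped weight therefore lies between $W_t$ and $2W_t$. Up to time $T$, the clipped algorithm thus satisfies (2) for the unclipped priors with $\eta/2$ in place of $\eta$. The proofs of both bounds use (2) only up to time $T$. ∎

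### A.9 Theorem – Steady Narrowing

*Proof of Theorem 5.4.* Here $q_m\asymp A_m\asymp t_m^\kappa$, so $N(S)\ge cS^{\gamma/\kappa}$. The priors in $\Sigma(S)$ have $cS^{1/\kappa}\le t_m<4S$. Those with $t_m\in[U,2U)$ contribute at most $CU^\gamma(S/U^\kappa)^b$, which is monotone in $U$. Summing over dyadic $U$ gives
$$\Sigma(S)\le C\log S\cdot\max\{S^{\gamma/\kappa},\ S^{\gamma-b(\kappa-1)}\}\le C\,N(S)\,S^\omega\log S .$$
Lemma A.4 yields $r_T\le CT^{\omega-a}(\log T)^{2+b}$.

If $\omega=0$, apply Lemma A.2 to the first $T$ queries of the run on zero. This gives an objective with $r_T\ge cT^{-a}$.

If $\omega>0$, use the centers of Section A.5. By (12), $\max_FW_t\le C(t\log t)^{\gamma/\kappa}$. Lemma A.8 with $S=t/2$ and $A=Ct^\kappa$ then gives
$$P_t\ge c\,t^{\omega-a}(\log t)^{-\gamma/\kappa}\qquad(t\ge2).$$
Apply Lemma A.7, with finite $T$ if $\omega<a$ and with $T=\infty$ if $\omega>a$. ∎

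### A.10 Theorem – Arbitrary Shapes

*Proof of Theorem 5.5.* The upper bound follows from (8) and $r_T\le2B$. For a fixed sequence of priors, each of the infinitely many terms in (1) tends to $1$ uniformly. Hence $\min_\Lambda W_t\to\infty$, and (8) gives $r_T\to0$ whenever $\gamma\le a$.

For the lower bounds, take
$$\pi_m(\lambda)=\exp\bigl(-A_m\operatorname{dist}(\lambda,Q_0)^2/\beta\bigr).$$
Then (12) still holds, and $W_t=M(t)$ on $Q_0$. By (6), $\max_\Lambda W_t\sigma_t\ge ct^{\gamma-a}$.

With $A_m=\Gamma(T)$, we obtain $P_t\ge c\min\{1,T^{\gamma-a}\}$ for $2\le t\le T$, and Lemma A.7 gives the matching lower bound. If $\gamma>a$, take instead $A_m=t_m^\kappa$ with $\kappa$ so large that $\gamma/\kappa<\gamma-a$. Then $P_t\ge ct^{\gamma-a}(t\log t)^{-\gamma/\kappa}$ is bounded away from zero, and Lemma A.7 with $T=\infty$ gives $\inf_tr_t>0$. ∎
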